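\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\T}{^{\!\top}}

\title{\bfseries Second-Order Least Squares and Degree-Two\\
Polynomial Maximization: A Proof by One Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zabolotnii showed that, in linear regression with i.i.d.\ errors, optimally weighted
second-order least squares (SLS) and the degree-two polynomial maximization method (PMM)
have the same normal system, the same influence function and the same slope variance
$c_2g_2/N$. We derive this theorem from one scalar regression, that of the error on its
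own square. The residual $u$ of this regression solves the normal system, has variance
$\sigma^2g_2$, and turns each term of the SLS criterion into a sum of two squares. Up to
$O_p(1/N)$, both slope estimators are then ordinary least squares with $u$ in place of
the error. The proof is self-contained, uses no sandwich formula or $M$-estimation
theory, and allows an unknown error variance and an unbounded parameter set.

\medskip\noindent\textbf{Keywords:} second-order least squares $\cdot$ polynomial
maximization method $\cdot$ skewed errors $\cdot$ influence function $\cdot$ asymptotic
efficiency
\end{abstract}

\section{Introduction}
\label{sec:intro}

A skewed regression error is correlated with its square, and ordinary least squares (OLS)
makes no use of this correlation. Two methods exploit it without a likelihood. The
polynomial maximization method (PMM) of \citet{kunchenko} solves an estimating equation
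that is polynomial in the residual. Second-order least squares (SLS) \citep{wang,wl}
minimizes a weighted distance between $(y,y^2)$ and its mean under the model.
\citet[Theorem~1]{source} proved that SLS with the optimal weight is PMM of degree two.

That proof minimizes a sandwich variance over all combinations of two moment functions,
recovers the minimizer from the SLS score by a matrix cancellation, and evaluates the
minimum by inverting the moment matrix. It relies on general $M$-estimation theory to
pass from estimating functions to estimators. We show that one choice of coordinates
does all of this work: subtract from the error the part that its square predicts, and
write both methods in terms of what remains.

We keep the assumptions of \citep{source}. The argument has two parts.
\begin{enumerate}
\item[(i)] \emph{One regression.} Regressing $e$ on $e^2$ gives the PMM coefficients and
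the constant $g_2$, and diagonalizes the SLS criterion. This settles the algebraic
content of the theorem (Steps~1 and~2 of the proof).
\item[(ii)] \emph{One equation.} In these coordinates each estimator solves the OLS
normal equation with a small perturbation of its matrix. This replaces the appeal to
general asymptotic theory (Steps~3 and~4).
\end{enumerate}
Section~\ref{sec:background} defines the estimators and reviews earlier work,
Section~\ref{sec:main} contains the theorem and its proof, and
Section~\ref{sec:discussion} records the limits of the argument.

\section{Background and related work}
\label{sec:background}

\subsection{Notation}

The data follow
\[
y_i=\mu_i+e_i,\qquad \mu_i=x_i\T\beta^\circ,\qquad i=1,\dots,N,
\]
where $x_i=(1,z_i\T)\T\in\R^p$. The coefficients of $z_i$ are the slopes. The error has
variance $\sigma^2$, skewness $\gamma_3$ and excess kurtosis $\gamma_4$. Put
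\[
M=\E[xx\T],\qquad M_N=\frac1N\sum_ix_ix_i\T,\qquad g_2=1-\frac{\gamma_3^2}{2+\gamma_4}.
\]
For the slope in coordinate $j$, the OLS variance factor is $c_2=\sigma^2(M^{-1})_{jj}$;
with one regressor it equals $\sigma^2/\Var(z)$. A candidate value $(\beta,s)$ of
$(\beta^\circ,\sigma^2)$ is described by
\[
d=\beta-\beta^\circ,\qquad \tau=s-\sigma^2,\qquad \delta_i=x_i\T d,\qquad
q_i=\delta_i^2+\tau .
\]

\subsection{The two estimators}
\label{sec:estimators}

Let $m(e)=(e,\,e^2-\sigma^2)\T$. The degree-two PMM \emph{body} is $F_2=\E[mm\T]$, and
the sensitivity vector is $b=\E[m'(e)]=(1,0)\T$. The PMM coefficient vector $h^\star$
solves the normal system $F_2h=b$. The \emph{PMM estimator} is any consistent root in
$\beta$ of
\begin{equation}
\label{eq:pmm}
\sum_ix_i\,(h^\star)\T
\begin{pmatrix}y_i-x_i\T\beta\\ (y_i-x_i\T\beta)^2-s\end{pmatrix}=0 .
\end{equation}
Here $s=\sigma^2$ if the variance is known. Otherwise $s$ is an estimate with
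$\tau=O_p(N^{-1/2})$, such as the mean squared OLS residual.

The \emph{SLS estimator} is any global minimizer of
\begin{equation}
\label{eq:sls}
C(\beta,s)=\sum_i\rho_i\T W_i\rho_i,\qquad
\rho_i=\begin{pmatrix}y_i-x_i\T\beta\\ y_i^2-(x_i\T\beta)^2-s\end{pmatrix},
\end{equation}
over $\beta\in\R^p$, with $s=\sigma^2$ if the variance is known and $s$ ranging over
$[0,\infty)$ otherwise. The optimal weight $W_i$ is the inverse of the true conditional
covariance of $(y_i,y_i^2)$ given $x_i$. Minimizers and roots are chosen measurably.

\subsection{Earlier work: three lines}

\emph{Quadratic estimating functions.} Optimal combinations of $e$ and $e^2-\sigma^2$ go
back to \citet{crowder} and \citet{gt}. The latter orthogonalize $e^2-\sigma^2$ against
$e$, and \citet{km} use that pair to express the efficient score attained by SLS. We
orthogonalize in the opposite order.

\emph{Augmented least squares.} The opposite order is not new either. It underlies the
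residual augmented least squares of \citet{is}; see also \citet{newey}.
\citet{pseudo} shows that degree-two PMM is, to first order, OLS applied to a response
corrected by the squared residuals. That paper is the closest precedent for the PMM half
of our argument.

\emph{Asymptotics of SLS.} \citet{wl} obtained the limit law for nonlinear regression.
\citet{kmw} specialize it to linear models with a compact parameter set, and reach the
covariance for a model with an intercept by block inversion. The $\beta$-component of
their reweighted gradient (their equation~(12)) is a multiple of the left side of
\eqref{eq:pmm}.

\section{Both estimators as ordinary least squares}
\label{sec:main}

The pairs $(x_i,e_i)$ are i.i.d.\ and satisfy the degree-two assumptions of
\citep{source}:
\begin{itemize}
\item[\textbf{A1}] (\emph{errors}) $e$ is independent of $x$ and has mean zero.
\item[\textbf{A2}] (\emph{moments}) $\E e^4<\infty$.
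\item[\textbf{A3}] (\emph{body}) The support of $e$ contains at least three points.
\item[\textbf{A4}] (\emph{design}) $\E\|x\|^4<\infty$ and $M$ is non-singular.
\end{itemize}

\subsection{The equivalence theorem}

\begin{theorem}[SLS is degree-two PMM \citep{source}]
\label{thm:main}
Under A1--A4 both estimators exist with probability tending to one, and the following
statements hold.
\begin{enumerate}
\item[(a)] \emph{Normal system.} At the true parameter, the SLS score
$-\frac12\partial_\beta C$ and the left side of \eqref{eq:pmm} both equal
$\sum_ix_i(h^\star)\T m(e_i)$, where $h^\star=F_2^{-1}b$.
\item[(b)] \emph{Weight.} In the coordinates $m$ the SLS weight is $F_2^{-1}$: for every
$(\beta,s)$,
\[
\rho_i\T W_i\rho_i=r_i\T F_2^{-1}r_i,\qquad r_i=m(e_i)-(\delta_i,q_i)\T .
\]
\item[(c)] \emph{Influence function.} Either estimator $\hat\beta$ satisfies
\[
\sqrt N(\hat\beta-\beta^\circ)=\frac1{\sqrt N}\sum_i\psi(e_i,x_i)+o_p(1),\qquad
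\psi=Q^{-1}x\,(h^\star)\T m(e),\quad Q=M\,b\T h^\star,
\]
in the slope coordinates, and in all coordinates if $\sigma^2$ is known.
\item[(d)] \emph{Limit law.} In these coordinates the two estimators have the limit law
$\mathcal N(0,g_2\sigma^2M^{-1})$. In particular each slope has asymptotic variance
$c_2g_2/N$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Efficiency and agreement]
\label{cor:gap}
For every design satisfying A4, the slope efficiency relative to OLS is
$1/g_2=1/\{1-\mathrm{corr}(e,e^2)^2\}$. The SLS and PMM slopes differ by $O_p(1/N)$.
\end{corollary}

\begin{proof}[Proof of the theorem and the corollary]
\emph{Step 1 (regress the error on its square).} Put
\[
w=e^2-\sigma^2,\qquad v=\E w^2,\qquad a=\frac{\E[ew]}{v},\qquad u=e-aw,\qquad
\omega=\E u^2 .
\]
By A3 no non-zero polynomial in $e$ of degree at most two vanishes almost surely, so $v$
and $\omega$ are positive and $F_2$ is invertible. By construction $\E u=\E[uw]=0$. Hence
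\[
\E[ue]=\omega=\sigma^2\{1-\mathrm{corr}(e,e^2)^2\}=\sigma^2g_2,
\]
because $\E[ew]=\sigma^3\gamma_3$ and $v=\sigma^4(2+\gamma_4)$. The relations
$\E[ue]=\omega$ and $\E[uw]=0$ are the normal system: they say that
$F_2(1,-a)\T=\E[mu]=\omega b$. Therefore
\begin{equation}
\label{eq:h}
(h^\star)\T m(e)=u/\omega,\qquad b\T h^\star=1/\omega,\qquad \psi=M^{-1}xu .
\end{equation}

\emph{Step 2 (the criterion is a sum of squares).} If a random vector has covariance
$\Sigma$, the form $r\T\Sigma^{-1}r$ is unchanged when one invertible linear map is
applied both to the vector and to $r$. Given $x_i$, the pairs
\[
(y_i,y_i^2),\qquad (e_i,w_i),\qquad (u_i,w_i)
\]
are invertible affine functions of one another, with covariances $W_i^{-1}$, $F_2$ and
$\mathrm{diag}(\omega,v)$. The residual $\rho_i$ is the first pair minus the expectation
it would have if $y_i$ had mean $x_i\T\beta$ and variance $s$. In that case
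$e_i=y_i-\mu_i$ would have mean $\delta_i$, and $w_i$ would have mean $q_i$. Affine maps
commute with expectations, so
\begin{equation}
\label{eq:squares}
\rho_i\T W_i\rho_i=r_i\T F_2^{-1}r_i=\frac{U_i^2}{\omega}+\frac{V_i^2}{v},\qquad
U_i=u_i-\delta_i+aq_i,\quad V_i=w_i-q_i .
\end{equation}
This proves (b). Since $q_i$ has no term linear in $d$, the SLS score at the true
parameter is $\sum_ix_iu_i/\omega$. With \eqref{eq:h} this proves (a).

\emph{Step 3 (both estimators solve the OLS equation for $u$).} Differentiate
\eqref{eq:squares} in $\beta$, and expand the square in \eqref{eq:pmm}. After
multiplication by $\omega$, both equations read
\[
\sum_ix_i\,(u_i+a\tau-\delta_i+\delta_iR_i)=0,\qquad
R_i=\begin{cases}a\delta_i-2aU_i+2\omega V_i/v&\text{for SLS},\\
2ae_i-a\delta_i&\text{for PMM}.\end{cases}
\]
Equivalently,
\begin{equation}
\label{eq:linear}
(M_N-B_N)\,d=\frac1N\sum_ix_i(u_i+a\tau),\qquad B_N=\frac1N\sum_ix_ix_i\T R_i .
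\end{equation}
All we need about $R_i$ is that it is a fixed linear combination of $e_i$, $w_i$,
$\delta_i$, $\delta_i^2$ and $\tau$. The variables $xx\T e$, $xx\T w$ and $xu$ have mean
zero and finite variance, and $\E\|x\|^4<\infty$. Hence $N^{-1}\sum_ix_iu_i=O_p(N^{-1/2})$
and, uniformly over $\|d\|\le1$ and all $\tau$,
\begin{equation}
\label{eq:B}
\|B_N\|\le O_p(N^{-1/2})+O_p(1)\,(\|d\|+|\tau|).
\end{equation}
Take any solution with $d=o_p(1)$ and $\tau=O_p(N^{-1/2})$. Then $M_N-B_N\to_pM$, so
\eqref{eq:linear} gives $d=O_p(N^{-1/2})$, and then \eqref{eq:B} gives $B_Nd=O_p(1/N)$.
The regression of the constant $1$ on $x_i$ has coefficient vector
$\iota=(1,0,\dots,0)\T$, so
\begin{equation}
\label{eq:ols}
\hat\beta-\beta^\circ=M_N^{-1}\,\frac1N\sum_ix_iu_i+a\tau\iota+O_p(1/N).
\end{equation}
The first term is the estimation error of OLS in a model with errors $u_i$. The second
affects only the intercept and vanishes if $\sigma^2$ is known. Since $M_N\to_pM$ and
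$\Var(xu)=\sigma^2g_2M$, equation \eqref{eq:h} and the central limit theorem give (c),
(d) and the corollary.

\emph{Step 4 (existence and consistency).} It remains to check that Step~3 applies.

For PMM, solve \eqref{eq:linear} for the factor $d$ on the left. This defines a map of
$d$, through $B_N$. By \eqref{eq:B}, with probability tending to one the map is
continuous on the ball $\|d\|\le N^{-1/4}$, and its values there are uniformly
$O_p(N^{-1/2})$. Brouwer's fixed-point theorem gives a root in the ball. Thus consistent
roots exist; the root nearest to OLS is one.

For SLS, \eqref{eq:squares} says that $C=\|\varepsilon-f\|^2$ in $\R^{2N}$, where
\[
\varepsilon=\Bigl(\frac{u_i}{\sqrt\omega},\frac{w_i}{\sqrt v}\Bigr)_{i\le N},\qquad
f=\Bigl(\frac{\delta_i-aq_i}{\sqrt\omega},\frac{q_i}{\sqrt v}\Bigr)_{i\le N}.
\]
Both components of $f$ are polynomials of degree at most two in $z_i$. So $f$ stays in a
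subspace that depends only on the design and has dimension at most $p(p+1)$. Let $P$ be
the orthogonal projection onto it. Given the design, $\varepsilon$ has mean zero and
identity covariance, so $\E\|P\varepsilon\|^2\le p(p+1)$. At the true parameter $f=0$.
Hence, wherever $C(\beta,s)\le C(\beta^\circ,\sigma^2)$,
\[
\|f\|^2\le2\langle P\varepsilon,f\rangle,\qquad\text{so}\qquad
\|f\|\le2\|P\varepsilon\|=O_p(1).
\]
This bounds $\sum_iq_i^2$ and $\sum_i\delta_i^2=N\,d\T M_Nd$ by $O_p(1)$. As
$\tau=N^{-1}\sum_i(q_i-\delta_i^2)$, both $d$ and $\tau$ are $O_p(N^{-1/2})$, uniformly
on this sublevel set. The set is compact when $M_N$ is invertible, so a minimizer
exists. Every minimizer lies in the set and satisfies $\partial_\beta C=0$.
\end{proof}

\subsection{What the proof saves}

The original proof has three computations: a Cauchy--Schwarz minimization of the
sandwich variance, the cancellation of the matrices
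$T_i=\bigl(\begin{smallmatrix}1&0\\2\mu_i&1\end{smallmatrix}\bigr)$ between Jacobian,
weight and residual, and the evaluation of $b\T F_2^{-1}b$ through $\det F_2$. The first
and third are absorbed in the definition of $u$. Indeed, the combinations of $e$ and $w$
with unit sensitivity are $u+cw$, with variance $\omega+c^2v$, so the optimum and its
value are both visible. The second is replaced by \eqref{eq:squares}. We still use the
fact, central to \citep{source}, that $(y,y^2)$ and $m(e)$ are affinely related. We
apply it to the criterion before differentiating, so the regression mean $\mu_i$ is gone
before any Jacobian is formed.

The order of orthogonalization is what makes this work. Because $w$ is left untouched,
the second square in \eqref{eq:squares} has no first-order dependence on $\beta$, and
the first square is an OLS criterion up to the term $aq_i$. Identity \eqref{eq:squares},
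which we have not seen elsewhere, holds at every parameter value. It therefore also
yields consistency, without compactness or a uniform law of large numbers. The two
devices in Step~4 are standard: the fixed-point argument is that of \citet{as}, and
comparison with the true parameter is the basic inequality of least squares \citep{vdg}.

\subsection{Remarks on the statement}

\emph{The weight.} Since $\rho_i=T_ir_i$, part (b) is the identity
$T_i\T W_iT_i=F_2^{-1}$. This is the meaning of the shorthand
$W^\star\propto F_2^{-1}$ in \citep{source}.

\emph{The sign.} In \citep{source} the function $\psi$ is printed with a minus sign.
With the expansion written as in (c) the sign must be positive, because PMM is OLS when
$\gamma_3=0$. The limit law is unaffected.

\emph{The intercept.} When $\sigma^2$ is estimated and $\gamma_3\ne0$, the restriction
to slopes is necessary. The mean squared OLS residual has
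$\tau=N^{-1}\sum_iw_i+O_p(1/N)$, so \eqref{eq:ols} adds $aw\iota$ to the PMM influence
function. The covariance becomes $\sigma^2\{g_2M^{-1}+(1-g_2)\iota\iota\T\}$, in
agreement with \citep{pseudo,kmw}.

\section{Discussion: scope and limitations}
\label{sec:discussion}

Three points delimit the result. First, $W_i$ and $h^\star$ are population quantities,
as in the original theorem. Estimated weights and polynomials of higher degree are
separate questions and are not treated here. Second, independence of $e$ and $x$ is used
only to make the first four conditional moments of $e$ constant, so that condition may
replace it. If the conditional variance varies with $x$, then $u$ need not be
conditionally centered and the argument fails. Third, the SLS statement is global,
whereas the PMM statement concerns consistent roots. The quadratic equation
\eqref{eq:pmm} can also have distant roots.

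\section{Conclusion}

The equivalence of optimally weighted SLS and degree-two PMM follows from regressing the
error on its square. The residual of that regression is the common estimating function,
its share of the error variance is $g_2$, and both slope estimators inherit their limit
law from OLS with that residual as the error.

\end{document}
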